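# Generalized Derivatives of Parametric Nonlinear Programs without Linear Independence or Constant Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric nonlinear program with $C^2$ data is considered at a KKT point where the Mangasarian–Fromovitz constraint qualification holds and every multiplier satisfies the strong second-order sufficient condition. A finite sequence of linear programs and convex minimax quadratic programs is shown to produce a B-subdifferential element (a limit of Jacobians) of the primal solution. No rank condition is imposed, and the solution need not be Lipschitz continuous. Up to closure, the matrices produced are exactly the limiting Jacobians that are approached on sets of positive upper density. If the solution is locally Lipschitz continuous, then it is lexicographically smooth and the same sequence gives its lexicographic directional derivatives. Under the constant rank constraint qualification the minimax programs can be replaced by ordinary quadratic programs, which settles a problem left open by Stechlinski, Jäschke and Barton.

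**Keywords:** Parametric optimization, Nonunique multipliers, Lexicographic derivatives, B-subdifferential, Strong stability.

**MSC:** 49J52, 90C31.

## 1. Introduction

This article concerns the parametric nonlinear program (NLP)

$$
\min_{x\in\mathbb R^{n_x}} f(p,x)\quad\text{s.t.}\quad g_i(p,x)\le 0,\ \ i=1,\dots,n_g,\qquad h_i(p,x)=0,\ \ i=1,\dots,n_h, \tag{1}
$$

with parameter $p\in\mathbb R^{n_p}$. The data are $C^2$ near $w^0=(p^0,x^0)$, and $x^0$ is a KKT point for $p=p^0$. The aim is to compute a generalized derivative of the primal solution at $p^0$ when the active set may change and the multipliers are not unique.

Under the linear independence constraint qualification (LICQ) and suitable second-order conditions, the solution is differentiable if strict complementarity holds [1], and directionally differentiable otherwise [2]. Without LICQ, continuity was established by Kojima [3], and directional derivatives were obtained by Shapiro [4], Dempe [5], and Ralph and Dempe [6]. Surveys are given in [7, 8].

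Write $w=(p,x)$, $c=(g,h)$, $y=(\mu,\lambda)$ and $L(w,y)=f(w)+y^{\mathrm T}c(w)$. Jacobians of $f,g,h,c$ written without an argument are evaluated at $w^0$, and are taken with respect to $w$ unless a subscript indicates otherwise. Let $\mathcal A=\{i:g_i(w^0)=0\}$, let $M$ be the set of KKT multipliers at $w^0$, and put

$$H(y):=\nabla^2_{ww}L(w^0,y).$$

The following conditions are used.

- The *Mangasarian–Fromovitz constraint qualification* (MFCQ): $J_xh$ has full row rank, and some $z$ satisfies $J_xh\,z=0$ and $J_xg_i\,z<0$ for all $i\in\mathcal A$.
- The *general strong second-order sufficient condition* (GSSOSC): for every $y\in M$, $z^{\mathrm T}H_{xx}(y)z>0$ whenever $z\ne0$, $J_xh\,z=0$, and $J_xg_i\,z=0$ for all $i$ with $\mu_i>0$.
- The *constant rank constraint qualification* (CRCQ): every subfamily of the $x$-gradients of the $g_i$, $i\in\mathcal A$, and the $h_i$ has constant rank near $w^0$.

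LICQ implies MFCQ and CRCQ. Under MFCQ, $M$ is a polytope [9]. Multipliers at nearby points are then uniformly bounded, and so approach $M$ as $w\to w^0$.

For $y\in M$, disjoint sets $\mathcal A^0,\mathcal A^+\subset\mathcal A$ and $d\in\mathbb R^{n_p}$, consider the quadratic program (QP)

$$
\begin{aligned}
\min_{z}\quad&\tfrac12\,\omega^{\mathrm T}H(y)\,\omega,\qquad \omega=(d,z),\\
\text{s.t.}\quad& Jg_i\,\omega\le0\ \ (i\in\mathcal A^0),\qquad Jg_i\,\omega=0\ \ (i\in\mathcal A^+),\qquad Jh\,\omega=0 .
\end{aligned}\tag{2}
$$

**Theorem 1.1** ([3, Theorem 7.2] and [6]). *Let MFCQ and GSSOSC hold. Then, for $p$ near $p^0$, (1) has a unique local minimizer $\tilde x(p)$ in a neighborhood of $x^0$, and $\tilde x$ is continuous with $\tilde x(p^0)=x^0$.*

*If CRCQ also holds, then $\tilde x$ is piecewise $C^1$ ($PC^1$), hence locally Lipschitz continuous. In this case, if $y$ maximizes $\nabla_pL(w^0,y)^{\mathrm T}d$ over $M$, then $\tilde x'(p^0;d)$ is the unique solution of (2) with $\mathcal A^+=\{i:\mu_i>0\}$ and $\mathcal A^0=\mathcal A\setminus\mathcal A^+$.*

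Nonsmooth Newton and bundle methods call for a generalized derivative matrix, and directional derivatives along the coordinate axes need not supply one. Under LICQ and the strong second-order sufficient condition, B-subdifferential elements were obtained through lexicographic directional (LD-)derivatives. Stechlinski, Khan and Barton [10] used a nonsmooth equation system, and Stechlinski, Jäschke and Barton [11, Theorem 3.1] used a sequence of QPs of the form (2). It is shown in [11, Remark 3.5] that the latter construction can break down when LICQ is replaced by MFCQ and CRCQ, and the extension to that setting is left open. Without CRCQ there is a further obstacle.

**Example 1.2.** The following example goes back to Shapiro [4]:

$$
\min_x\ \tfrac12(x_1-1)^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1\le0,\qquad x_1+p_1x_2+p_2\le0 .
$$

MFCQ and GSSOSC hold at $w^0=0$, and

$$
\tilde x(p)=\begin{cases}(0,0),&p_2\le0,\\ (0,-p_2/p_1),&0<p_2\le p_1^2,\\ \big(p_1^2-p_2,\,-p_1(1+p_2)\big)/(1+p_1^2),&p_2>p_1^2.\end{cases}
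$$

This mapping is not Lipschitz continuous near $0$. Its directional derivative at $0$ is $(0,0)$ if $d_2\le0$ and $(-d_2,-d_1)$ if $d_2>0$. This is discontinuous at $d=(1,0)$, and the LD-derivative in the coordinate directions does not exist.

The main result, Theorem 3.1, assumes only MFCQ and GSSOSC. It computes a B-subdifferential element of $\tilde x$ from first and second derivatives at $w^0$, even in cases like Example 1.2. It yields LD-derivatives whenever $\tilde x$ is locally Lipschitz continuous. Under CRCQ it shows that the QP sequence of [11] remains valid for the primal solution, provided each multiplier is chosen by a lexicographic linear program (LP) involving the directions *not yet processed*. Dual sensitivities are obtained under an additional independence condition weaker than LICQ (Corollary 3.6).

Several ingredients come from earlier work. Repeated differentiation of the auxiliary problem is the idea of [11]. Minimax auxiliary problems for directional derivatives appear in [4, 7], and correspond to the second-order epi-derivatives of Rockafellar [12]. Lexicographic maximization is used for convex functions by Nesterov [13] and for parametric LPs in [14]. Generalized Jacobians under CRCQ were studied through selection functions by Dempe and Vogel [15].

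The known argument that lexicographic derivatives are limiting Jacobians [16] applies to $PC^1$ functions and is unavailable here. It is replaced by an $L^2$ convergence result for Jacobians (Lemma 3.5). The proof of that result follows the general principle that convergence of strictly convex energies forces strong convergence [17].

## 2. Background: Generalized Derivatives

Let $F$ be a continuous vector-valued mapping defined near $p^0$. Its *B-subdifferential* $\partial_{\mathrm B}F(p^0)$ is the set of limits of $JF(p_n)$, where $p_n\to p^0$ and $F$ is differentiable at $p_n$. This definition is used whether or not $F$ is Lipschitz continuous.

Let $\partial_{\mathrm{ess}}F(p^0)$ be the set of matrices $A$ such that, for every $\varepsilon>0$,

$$
\limsup_{t\downarrow0}\ t^{-n_p}\operatorname{meas}\{p:\ |p-p^0|<t,\ JF(p)\text{ exists},\ |JF(p)-A|<\varepsilon\}>0 .
$$

This is a closed subset of $\partial_{\mathrm B}F(p^0)$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

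Given $P=[p_{(1)}\ \cdots\ p_{(k)}]\in\mathbb R^{n_p\times k}$, define

$$
F^{(0)}(d):=F'(p^0;d),\qquad F^{(j)}(d):=[F^{(j-1)}]'(p_{(j)};d),\quad j=1,\dots,k. \tag{3}
$$

If these mappings exist on $\mathbb R^{n_p}$, the *LD-derivative* [16] is

$$F'(p^0;P):=[F^{(0)}(p_{(1)})\ \cdots\ F^{(k-1)}(p_{(k)})].$$

A locally Lipschitz mapping for which they exist for every $P$ is *lexicographically (L-)smooth* at $p^0$ [13]. For such a mapping and $P$ of full row rank, $F^{(k)}$ is linear, and its matrix is the *L-derivative* $J_{\mathrm L}F(p^0;P)$. If $G$ is $C^1$ and $F$ is L-smooth, then $G\circ F$ is L-smooth and $[G\circ F]'(p^0;P)=JG(F(p^0))\,F'(p^0;P)$ [16].

A row vector $a$ satisfies $a\le_{\mathrm{lex}}0$ if it is zero or its first nonzero entry is negative. A point $\bar v$ of a set $V\subset\mathbb R^{n_p}$ is *$P$-maximal* if $(v-\bar v)^{\mathrm T}P\le_{\mathrm{lex}}0$ for all $v\in V$. There is at most one such point if $P$ has full row rank. When $V$ is a polyhedron, it is found by at most $k$ successive LPs.

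The polar of a cone $K$ is written $K^\circ$. The following standard facts are needed.

**(F1)** Linear images of polyhedra are polyhedra, and the cone generated by a polyhedron containing $0$ is polyhedral [18, §19]. For each matrix $A$ there is a constant $C$ such that $\operatorname{dist}(z,\{z':Az'\le b\})\le C|\max(Az-b,0)|$ whenever this set is nonempty (Hoffman's bound [19]).

**(F2)** If $\limsup_{p'\to p}|F(p')-F(p)|/|p'-p|<\infty$ at every point $p$ of an open set, then $F$ is differentiable almost everywhere in that set (Stepanov's theorem [20, 3.1.9]).

**(F3)** A finite convex function $\varphi$ on an open convex set has a second-order Taylor expansion almost everywhere. The trace $\Delta\varphi$ of its Hessian is the density of the absolutely continuous part of its distributional Laplacian, which is a nonnegative measure [21, §§6.3–6.4]. Hence $\int\chi\,\Delta\varphi\le\int\varphi\,\Delta\chi$ for smooth, compactly supported $\chi\ge0$. Pointwise convergence of such functions to a finite limit is locally uniform [18, Theorem 10.8].

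**(F4)** Sets and mappings defined from semialgebraic ones by first-order formulas are semialgebraic. The boundary of a semialgebraic set is a null set. A semialgebraic mapping on an open set is $C^2$ on an open semialgebraic subset of full measure. A bounded semialgebraic function of one variable has one-sided limits. See [22].

**Example 2.1.** The mapping $F(p)=(\max(0,p_2),\max(0,p_2-p_1^2))$ has three limiting Jacobians at $0$. The one coming from the cusp $0<p_2<p_1^2$ is not an L-derivative and does not belong to $\partial_{\mathrm{ess}}F(0)$. Since $F(p)$ is the projection of $(p_2,p_2-p_1^2)$ onto $\mathbb R^2_+$, L-derivatives need not exhaust the B-subdifferential even under LICQ.

## 3. Main Results

For a nonempty polytope $Y$ and a polyhedral cone $K\subset\mathbb R^{n_p+n_x}$, define the minimax program

$$
Q(Y,K;d):\qquad\min_z\ \max_{y\in Y}\ \tfrac12\,\omega^{\mathrm T}H(y)\,\omega\quad\text{s.t.}\quad\omega=(d,z)\in K. \tag{4}
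$$

Fix $P=[p_{(1)}\ \cdots\ p_{(k)}]$ of full row rank.

*The minimax sequence.* Let $v_{(0)}$ be the $P$-maximal point of $V_0:=\{\nabla_pL(w^0,y):y\in M\}$, and set

$$
\begin{aligned}
Y_1&:=\{y\in M:\nabla_pL(w^0,y)=v_{(0)}\},\\
K_1&:=\{\omega=(d,z):\ Jg_i\,\omega\le0\ (i\in\mathcal A),\ \ Jh\,\omega=0,\ \ Jf\,\omega\le v_{(0)}^{\mathrm T}d\}.
\end{aligned}\tag{5}
$$

For $j=1,\dots,k$, let $z_{(j)}$ solve $Q(Y_j,K_j;p_{(j)})$ and put $\omega_{(j)}:=(p_{(j)},z_{(j)})$. Let $\widehat Y_j$ be the set of $y\in Y_j$ attaining the inner maximum at $\omega_{(j)}$, and let $T_j:=K_j+\mathbb R\,\omega_{(j)}$ be the tangent cone to $K_j$ at that point. Define

$$
M_j:=\{(y,v)\in\widehat Y_j\times\mathbb R^{n_p}:\ (v,0)-H(y)\omega_{(j)}\in T_j^\circ\}. \tag{6}
$$

Let $v_{(j)}$ be the $P$-maximal point of $V_j:=\{v:(y,v)\in M_j\text{ for some }y\}$, and set

$$
\begin{aligned}
Y_{j+1}&:=\{y:(y,v_{(j)})\in M_j\},\\
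K_{j+1}&:=\{\omega=(d,z)\in T_j:\ \omega_{(j)}^{\mathrm T}H(y)\,\omega\le v_{(j)}^{\mathrm T}d\ \text{ for all }y\in\widehat Y_j\}.
\end{aligned}\tag{7}
$$

*The QP sequence.* Choose any $y=(\mu,\lambda)\in Y_1$, and set $\mathcal A^+_{(0)}:=\{i:\mu_i>0\}$ and $\mathcal A^0_{(0)}:=\mathcal A\setminus\mathcal A^+_{(0)}$. Let $QP_{(j)}(d)$ be (2) with this $y$ and the index sets $\mathcal A^0_{(j-1)},\mathcal A^+_{(j-1)}$. Its multipliers are regarded as vectors $u\in\mathbb R^{n_g+n_h}$, with zeros for absent constraints.

For $j=1,\dots,k$, let $z_{(j)}$ solve $QP_{(j)}(p_{(j)})$ and put $\omega_{(j)}:=(p_{(j)},z_{(j)})$. Among all multipliers $u$ of this QP, choose one, $u_{(j)}$, for which $(J_pc)^{\mathrm T}u$ is $P$-maximal. Update the index sets by the rule of [11]:

$$
\begin{aligned}
\mathcal A^+_{(j)}&:=\mathcal A^+_{(j-1)}\cup\{i\in\mathcal A^0_{(j-1)}:u_{(j),i}>0\},\\
\mathcal A^0_{(j)}&:=\{i\in\mathcal A^0_{(j-1)}:Jg_i\,\omega_{(j)}=0=u_{(j),i}\}.
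\end{aligned}\tag{8}
$$

**Theorem 3.1.** *Let MFCQ and GSSOSC hold, let $\tilde x$ be as in Theorem 1.1, and let $P$ have full row rank. Then all the points $z_{(j)}$ and $v_{(j)}$ of the minimax sequence exist and are unique, and there is a unique matrix $X_{\mathrm L}(P)$ with*

$$X:=[z_{(1)}\ \cdots\ z_{(k)}]=X_{\mathrm L}(P)\,P .$$

*Moreover, the following statements hold.*

*(i) The mapping $\tilde x$ is differentiable almost everywhere near $p^0$, and*

$$X_{\mathrm L}(P)\in\partial_{\mathrm{ess}}\tilde x(p^0)\subset\partial_{\mathrm B}\tilde x(p^0).$$

*The matrices $X_{\mathrm L}(P)$ with $P$ square and nonsingular are dense in $\partial_{\mathrm{ess}}\tilde x(p^0)$.*

*(ii) If the mappings (3) exist for $\tilde x$ and $P$, then $\tilde x'(p^0;P)=X$. If $\tilde x$ is Lipschitz continuous near $p^0$, then it is L-smooth at $p^0$ and $J_{\mathrm L}\tilde x(p^0;P)=X_{\mathrm L}(P)$.*

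*(iii) If CRCQ holds, or if $Y_1$ is a singleton, then the QP sequence is well defined and yields the same matrix $X$, for all admissible choices of $y$ and $u_{(j)}$.*

The set $Y_1$ is a singleton whenever the gradients of the active constraints with respect to $(p,x)$ are linearly independent. This holds, for example, if $p$ includes a right-hand side perturbation of each constraint. In the Lipschitz case, the LD-derivative for a matrix $P$ of any rank consists of the first $k$ columns of the output for $[P\ \ I]$.

The proof requires four lemmas. They are stated for a class of problems that, unlike the class satisfying MFCQ, is preserved on passing to the auxiliary problem.

Let $\mathcal U\subset\mathbb R^m$ be a polyhedron, and let $F(w,u)=F_0(w)+\sum_{i=1}^m u_iF_i(w)$, where each $F_i$ is real-valued and $C^2$ on an open convex set $B$. For the *saddle problem* $\min_x\sup_{u\in\mathcal U}F(p,x,u)$, define

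$$
\Gamma(w):=\operatorname*{arg\,max}_{u\in\mathcal U}F(w,u),\qquad\Lambda(w):=\{u\in\Gamma(w):\nabla_xF(w,u)=0\}.
$$

The problem is called *regular at $\bar p$ relative to a polyhedron $\Pi\ni\bar p$* if there are an open ball $N$ about $\bar p$, a continuous mapping $w(p)=(p,x(p))\in B$ on $\Pi\cap N$, an open set $O\subset\mathbb R^m$ and $\sigma>0$ such that, with $\bar w:=w(\bar p)$:

- **(R1)** $\nabla^2_{ww}F\succeq\sigma I$ on $B\times O$;
- **(R2)** there are $u(p)\in\Lambda(w(p))$, $p\in\Pi\cap N$, all lying in one compact subset of $O$;
- **(R3)** $\Lambda(\bar w)\subset O$, and $\{u\in\Lambda(\bar w):\nabla_pF(\bar w,u)=v\}$ is bounded for every $v$.

Let $u\in\Lambda(w)\cap O$ and $u'\in\Lambda(w')\cap O$, and put $v=\nabla_pF(w,u)$ and $v'=\nabla_pF(w',u')$. By (R1),

$$
F(w',u')\ge F(w',u)\ge F(w,u)+v^{\mathrm T}(p'-p)+\tfrac\sigma2|w'-w|^2. \tag{9}
$$

Exchanging the two points and adding gives

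$$
\sigma|w'-w|^2\le(v'-v)^{\mathrm T}(p'-p). \tag{10}
$$

By (9), the value function $\varphi(p):=F(w(p),u(p))$ is convex on $\Pi\cap N$.

**Lemma 3.2.** *In a regular saddle problem, fix $p\in\Pi\cap N$. For $p'\in\Pi$ near $p$,*

$$\Gamma(w(p'))\subset\Gamma(w(p)),\qquad |w(p')-w(p)|+\operatorname{dist}\big(u(p'),\Lambda(w(p))\big)=O(|p'-p|).$$

*In particular, $x(\cdot)$ is differentiable almost everywhere in $N\cap\operatorname{int}\Pi$.*

*Proof.* Write $w=w(p)$ and $w'=w(p')$. The set $\Gamma(w')$ is one of the finitely many faces of $\mathcal U$. For each face $G$, the set of $w''$ with $G\subset\Gamma(w'')$ is closed in $B$. Continuity of $w(\cdot)$ therefore gives the inclusion.

Thus $u(p')\in\Gamma(w)$. Since $\nabla_xF(w',u(p'))=0$ and $u(p')$ is bounded, $\nabla_xF(w,u(p'))=O(|w'-w|)$. Hoffman's bound gives $\check u\in\Lambda(w)$ with $|\check u-u(p')|=O(|w'-w|)$. By (R2), $\check u\in O$ for $p'$ near $p$. Applying (10) to $\check u$ and $u(p')$ yields

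$$\sigma|w'-w|^2\le C\,|w'-w|\,|p'-p|$$

for some constant $C$, which proves the estimate. The last assertion follows from (F2). $\square$

**Lemma 3.3.** *In (4), let $H$ be any affine mapping into the symmetric matrices that is positive definite on $Y$. Let $D:=\{d:(d,z)\in K\text{ for some }z\}$. For $d\in D$, (4) has a unique solution $\zeta(d)$. The mapping $\zeta$ and the optimal value $\psi$ are continuous and semialgebraic on $D$. With*

$$\mathcal U=Y\times K^\circ,\qquad F(\omega,y,\xi)=\tfrac12\omega^{\mathrm T}H(y)\omega+\xi^{\mathrm T}\omega,$$

*(4) is a saddle problem with solution mapping $\zeta$, and it is regular at every point of $D$ relative to $D$. The set $B$ can be taken to be the whole space, and $O\supset\mathcal U$.*

*Proof.* Choose $\sigma>0$ with $H(y)\succ\sigma I$ on $Y$, and let $O=\{y:H(y)\succ\sigma I\}\times\mathbb R^{n_p+n_x}$. Then (R1) holds. Strong convexity gives existence and uniqueness, and (F4) gives semialgebraicity. Hoffman's bound provides a feasible point of norm $O(|d|)$, so comparison of objective values gives $|\zeta(d)|=O(|d|)$.

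Let $\omega=(d,\zeta(d))$. The optimality condition for a finite convex function on a polyhedron provides a maximizing $y\in Y$ and a vector $\xi$ such that the $z$-component of $H(y)\omega+\xi$ vanishes. Here $\xi$ is a nonnegative combination of the rows active at $\omega$ in a fixed inequality description of $K$. Thus $(y,\xi)\in\Lambda(\omega)$.

By Carathéodory's theorem, the rows used may be chosen with linearly independent $z$-components. There are finitely many such choices, so $|\xi|=O(|d|)$, and (R2) follows. These bounds and (10) give continuity of $\zeta$, and hence of $\psi$. Finally, an element $(y,\xi)\in\Lambda(\omega)$ with parameter gradient $v$ has $\xi=(v,0)-H(y)\omega$, which gives (R3). $\square$

Now consider any regular saddle problem. Let $V:=\{\nabla_pF(\bar w,u):u\in\Lambda(\bar w)\}$, fix $\bar v\in V$, and put

$$a(u):=\nabla_wF(\bar w,u)-(\bar v,0),\qquad H(u):=\nabla^2_{ww}F(\bar w,u).$$

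The *derived problem* at $(\bar p,\bar v)$ is (4) with this $H$ and

$$
Y:=\{u\in\Gamma(\bar w):a(u)=0\},\qquad K:=\{\omega:a(u)^{\mathrm T}\omega\le0\ \text{ for all }u\in\Gamma(\bar w)\}.
$$

Lemma 3.3 applies to it, by (R1) and (R3). Let $D,\zeta,\psi$ be as in that lemma, and write $\hat\omega(d):=(d,\zeta(d))$. By (F1), $K^\circ=\operatorname{cone}a(\Gamma(\bar w))$. Since $r\in D^\circ$ if and only if $(r,0)\in K^\circ$, it follows that

$$
D^\circ=\operatorname{cone}(V-\bar v). \tag{11}
$$

In the next two lemmas, $D$ is assumed to lie in the tangent cone to $\Pi$ at $\bar p$. As $\Pi$ is a polyhedron, $\bar p+td\in N\cap\operatorname{int}\Pi$ for small $t>0$, uniformly for $d$ in compact subsets of $\operatorname{int}D$. Define

$$\varphi_t(d):=\big(\varphi(\bar p+td)-\varphi(\bar p)-t\,\bar v^{\mathrm T}d\big)/t^2 .$$

The first assertion of the next lemma is of the type found in [4, 7]. A proof is included because the information about faces is needed later.

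**Lemma 3.4.** *Let $d\in\operatorname{int}D$. Then $x'(\bar p;d)=\zeta(d)$, and $\varphi_t(d)\to\psi(d)$ as $t\downarrow0$.*

*Moreover, let $t_n\downarrow0$ and $p_n=\bar p+t_nd$. Along a subsequence, $\Gamma(w(p_n))$ is a fixed face $G\subset\Gamma(\bar w)$, $u(p_n)\to u\in G\cap Y$, and*

$$
a(u')^{\mathrm T}\hat\omega(d)=0\ \ (u'\in G),\qquad \tfrac12\hat\omega(d)^{\mathrm T}H(u')\hat\omega(d)=\psi(d)\ \ (u'\in G\cap Y), \tag{12}
$$

$$
(v,0)-H(u)\hat\omega(d)\in\operatorname{span}a(G)\quad\text{for some subgradient $v$ of $\psi$ at $d$.} \tag{13}
$$

*Proof.* Put $w_n=w(p_n)$, $u_n=u(p_n)$, $v_n=\nabla_pF(w_n,u_n)$ and $\omega_n=(w_n-\bar w)/t_n$. By Lemma 3.2, $\omega_n$ is bounded, and there are $\check v_n\in V$ with $|v_n-\check v_n|=O(t_n)$.

Inequality (10), applied with $u_n$ and an element of $Y$, gives $(v_n-\bar v)^{\mathrm T}d\ge0$. Since $d\in\operatorname{int}D$, (11) gives an $\varepsilon>0$ with $(\check v_n-\bar v)^{\mathrm T}d\le-\varepsilon|\check v_n-\bar v|$ for all $n$. Hence $|\check v_n-\bar v|=O(t_n)$, and so $|v_n-\bar v|=O(t_n)$.

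Pass to a subsequence along which $\Gamma(w_n)=G\subset\Gamma(\bar w)$, $\omega_n\to\omega$, $u_n\to u\in G$ and $(v_n-\bar v)/t_n\to v$. Expanding $\nabla_wF(w_n,u_n)=(v_n,0)$ about $\bar w$ gives

$$a(u_n)/t_n\to\xi:=(v,0)-H(u)\omega .$$

Thus $a(u)=0$, so $u\in G\cap Y$. Also $\xi\in K^\circ\cap\operatorname{span}a(G)$.

For each fixed $u'\in\Gamma(\bar w)$,

$$
F(w_n,u')=\varphi(\bar p)+t_n\bar v^{\mathrm T}d+t_n\,a(u')^{\mathrm T}\omega_n+\tfrac12t_n^2\,\omega^{\mathrm T}H(u')\omega+o(t_n^2). \tag{14}
$$

The left side is at most $F(w_n,u)=\varphi(p_n)$, with equality if $u'\in G$. Comparison at order $t_n$ gives $a(u')^{\mathrm T}\omega\le0$, with equality on $G$. Hence $\omega\in K$ and $\xi^{\mathrm T}\omega=0$. For $u'\in Y$, comparison at order $t_n^2$ gives $\omega^{\mathrm T}H(u')\omega\le\omega^{\mathrm T}H(u)\omega$, with equality on $G\cap Y$.

It follows that $(u,\xi)$ is a multiplier at $\omega$ for the saddle form of the derived problem, with parameter gradient $v$. By (10) and (9) for that problem, $\omega=\hat\omega(d)$ and $v$ is a subgradient of $\psi$ at $d$. This proves (12) and (13), and (14) with $u'=u$ gives $\varphi_{t_n}(d)\to\psi(d)$. The limits $\hat\omega(d)$ and $\psi(d)$ do not depend on the sequence, which proves the first assertion. $\square$

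**Lemma 3.5.** *There is an open set $\Omega\subset\operatorname{int}D$, with $D\setminus\Omega$ null, on which $\zeta$ is $C^1$ and such that, for every compact $\Sigma\subset\Omega$,*

$$
\lim_{t\downarrow0}\int_\Sigma|Jx(\bar p+td)-J\zeta(d)|^2\,\mathrm dd=0 .
$$

*Proof.* *Construction of $\Omega$.* By (F4), $\zeta$ and $\psi$ are $C^2$ on an open semialgebraic set $\Omega^0\subset\operatorname{int}D$ of full measure in $D$. Denote the linear parts of $a$ and $H$ by

$$a'(s)=\sum_is_i\nabla F_i(\bar w),\qquad H'(r)=\sum_ir_i\nabla^2F_i(\bar w).$$

For each face $G\subset\Gamma(\bar w)$ that meets $Y$, fix $u_G\in G\cap Y$ and put

$$S_G=\operatorname{span}(G-u_G),\qquad R_G=\operatorname{span}\big((G\cap Y)-u_G\big)\subset S_G.$$

Then $a'(S_G)=\operatorname{span}a(G)$, and $a'$ vanishes on $R_G$. For $d\in\Omega^0$, consider the linear system

$$
H'(r)\hat\omega(d)+a'(s)=(\nabla\psi(d),0)-H(u_G)\hat\omega(d),\qquad(r,s)\in R_G\times S_G. \tag{15}
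$$

Let $Z_G$ be the set of $d\in\Omega^0$ at which (12) holds and (15) is solvable. This set is semialgebraic, as is each set on which the coefficient matrix of (15) has a given rank. Let $\Omega$ be $\Omega^0$ with the boundaries of these finitely many sets removed. It is open and has full measure in $D$.

If $d\in\Omega\cap Z_G$, then a neighborhood of $d$ lies in $Z_G$, and (15) has constant rank there. Consequently, every solution $q$ of (15) at $d$ extends to a $C^1$ solution near $d$. Indeed, if the system is written $A(\cdot)q=\beta(\cdot)$, then $A^\dagger\beta+(I-A^\dagger A)q$ is such an extension, because the pseudoinverse $A^\dagger$ is $C^1$ where the rank is constant.

*A pointwise inequality.* Fix $t_n\downarrow0$ and a smooth $\chi\ge0$ with compact support in $\Omega$ and $\chi=1$ on $\Sigma$. By Lemma 3.2 and (F3), almost every $d\in\operatorname{supp}\chi$ has the following property: for all large $n$, $x$ is differentiable at $p_n=\bar p+t_nd$, and $\varphi$ has a second-order expansion there. Fix such a $d$, retain the notation $w_n,u_n,v_n$, and put

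$$W_n=Jw(p_n),\qquad W=J\hat\omega(d),\qquad E_n=W_n-W,\qquad H_n=\nabla^2_{ww}F(w_n,u_n).$$

The first $n_p$ rows of $W_n$ and of $W$ form the identity matrix, so those of $E_n$ vanish.

For $u'\in\Gamma(w_n)$, the function $\varphi(p)-F(w(p),u')$ is nonnegative and vanishes at $p_n$. Therefore

$$
W_n^{\mathrm T}\nabla_wF(w_n,u')=\nabla\varphi(p_n)\qquad\text{for all }u'\in\Gamma(w_n). \tag{16}
$$

In particular $\nabla\varphi(p_n)=v_n$. Since $\nabla_wF(w_n,u_n)=(v_n,0)$, every $e\in\mathbb R^{n_p}$ satisfies

$$\varphi(p_n+\tau e)\ge F(w(p_n+\tau e),u_n)=\varphi(p_n)+\tau v_n^{\mathrm T}e+\tfrac12\tau^2(W_ne)^{\mathrm T}H_nW_ne+o(\tau^2).$$

Hence

$$
\Delta\varphi(p_n)\ge\operatorname{tr}(W_n^{\mathrm T}H_nW_n)\ge\sigma|W_n|^2. \tag{17}
$$

Set $\theta_n(d):=\Delta\varphi(p_n)-\frac\sigma2|E_n|^2$. By (17), $\theta_n(d)\ge-\sigma|W|^2$. It is claimed that

$$
\liminf_{n\to\infty}\theta_n(d)\ge\Delta\psi(d). \tag{18}
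$$

Pass to a subsequence realizing the lower limit, and then to one as in Lemma 3.4. By (12) and (13), $d\in Z_G$ and (15) has a solution with $r=u-u_G$. Extend it to a $C^1$ solution and differentiate in a direction $e$. This gives $(\dot r,\dot s)\in R_G\times S_G$ with

$$
H(u)We+b=(\nabla^2\psi(d)e,0),\qquad b:=H'(\dot r)\hat\omega(d)+a'(\dot s). \tag{19}
$$

Because (12) holds near $d$, the functions $a'(\dot s)^{\mathrm T}\hat\omega(\cdot)$ and $\hat\omega(\cdot)^{\mathrm T}H'(\dot r)\hat\omega(\cdot)$ vanish near $d$. Differentiating them, with $\dot r$ and $\dot s$ fixed, gives $W^{\mathrm T}b=0$.

Next define

$$b_n:=\sum_i(\dot r_i/t_n+\dot s_i)\nabla F_i(w_n).$$

Since $\dot r/t_n+\dot s\in S_G$ and $G=\Gamma(w_n)$, (16) gives $W_n^{\mathrm T}b_n=0$. Since $a'(\dot r)=0$ and $(w_n-\bar w)/t_n\to\hat\omega(d)$, the vectors $b_n$ converge to $b$. Thus

$$E_n^{\mathrm T}b=W_n^{\mathrm T}(b-b_n)=o(|W_n|).$$

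Taking the inner product of (19) with $We$, and then with $E_ne$, yields

$$(We)^{\mathrm T}H(u)We=e^{\mathrm T}\nabla^2\psi(d)e,\qquad(E_ne)^{\mathrm T}H(u)We=o(|W_n|).$$

Sum these identities over the coordinate vectors $e$, and substitute $W_n=W+E_n$ in (17). As $H_n\to H(u)\succeq\sigma I$, the result is

$$\Delta\varphi(p_n)\ge\Delta\psi(d)+\sigma|E_n|^2-o(1)\,(1+|E_n|^2).$$

This proves (18). No bound on $W_n$ has been used.

*Integration.* Since $W$ is bounded on $\operatorname{supp}\chi$, Fatou's lemma and (18) give

$$\liminf_n\int\chi\,\theta_n\ge\int\chi\,\Delta\psi.$$

By Lemma 3.4 and (F3), $\varphi_{t_n}\to\psi$ locally uniformly in $\operatorname{int}D$, and

$$\int\chi(d)\,\Delta\varphi(\bar p+t_nd)\,\mathrm dd=\int\chi\,\Delta\varphi_{t_n}\le\int\varphi_{t_n}\Delta\chi\ \longrightarrow\ \int\psi\,\Delta\chi=\int\chi\,\Delta\psi .$$

Subtracting gives $\limsup_n\frac\sigma2\int\chi|E_n|^2\le0$, as required. $\square$

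*Proof of Theorem 3.1.*

**Step 1: reduction to a regular saddle problem.** Constraints inactive at $w^0$ remain inactive nearby and may be deleted.

For $y\in Y_1$, the identity $\nabla_wL(w^0,y)=(v_{(0)},0)$ shows that, when $Jh\,\omega=0$, the last inequality in (5) is equivalent to $\sum_i\mu_iJg_i\,\omega\ge0$. Thus, for every $y\in Y_1$,

$$
K_1=\{\omega:\ Jg_i\,\omega\le0\ \text{ and }\ \mu_iJg_i\,\omega=0\ \ (i\in\mathcal A),\ \ Jh\,\omega=0\}. \tag{20}
$$

As in augmented Lagrangian theory, replace $g_i$ by $g_i+\kappa g_i^2$ and $f$ by $f+\kappa|h|^2+\kappa|p-p^0|^2$. Near $w^0$, this changes neither the feasible sets, the solution $\tilde x$, nor the multipliers. First derivatives at $w^0$ are also unchanged, while $H(y)$ becomes

$$
\widehat H(y)=H(y)+2\kappa\Big(\sum_i\mu_i(Jg_i)^{\mathrm T}Jg_i+(Jh)^{\mathrm T}Jh+\begin{bmatrix}I&0\\0&0\end{bmatrix}\Big).
$$

For $y\in M$, the matrix in parentheses is positive semidefinite, and GSSOSC states that $H(y)$ is positive definite on its kernel. By Finsler's lemma [23, Lemma 1.25], for large $\kappa$ the matrix $\widehat H(y)$ is positive definite at every vertex of $M$. Since $\widehat H$ is affine in $y$, it is then positive definite on all of $M$.

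By (20), $\widehat H(y)\omega=H(y)\omega+2\kappa(d,0)$ for $y\in Y_1$ and $\omega=(d,z)\in\operatorname{span}K_1$. Also, (7) gives $Y_{j+1}\subset Y_j$ and $K_{j+1}\subset\operatorname{span}K_j$. The replacement therefore adds $\kappa|d|^2$ to the objectives and translates $V_j$ and $v_{(j)}$ by $2\kappa p_{(j)}$ for $j\ge1$. It leaves $z_{(j)}$, $Y_j$ and $K_j$ unchanged, and likewise the solutions and multipliers of the QP sequence. It may thus be assumed that $H(y)\succ0$ on $M$.

Take $F=L$, $\mathcal U=\mathbb R^{n_g}_+\times\mathbb R^{n_h}$ and $\Pi=\mathbb R^{n_p}$. Let $B$ be a small ball about $w^0$ and $O$ a small neighborhood of $M$. Then (1) is regular at $p^0$, by Theorem 1.1 and MFCQ. Its derived problem at $(p^0,v_{(0)})$ is $Q(Y_1,K_1;\cdot)$. Lemma 3.2 shows that $\tilde x$ is differentiable almost everywhere near $p^0$.

**Step 2: the sequence is well defined.** Let $D_j$ be the projection of $K_j$ onto the $d$-space, and let $\zeta_j:D_j\to\mathbb R^{n_x}$ be the solution mapping of $Q(Y_j,K_j;\cdot)$. The following statements are proved by induction for $j=1,\dots,k+1$.

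- $(\mathrm a_j)$ $Y_j$ is a nonempty polytope, $K_j$ is a polyhedral cone, and $r^{\mathrm T}P\le_{\mathrm{lex}}0$ for all $r\in D_j^\circ$.
- $(\mathrm b_j)$ For $1\le i<j$, $\pm\omega_{(i)}\in K_j$, and $\omega_{(i)}^{\mathrm T}H(y)\omega=v_{(i)}^{\mathrm T}d$ for all $y\in Y_j$ and $\omega=(d,z)\in K_j$.

Statement $(\mathrm a_1)$ follows from (11) and the choice of $v_{(0)}$, and $(\mathrm b_1)$ is vacuous. Suppose both hold for some $j\le k$.

If $r\in D_j^\circ$, then $r^{\mathrm T}p_{(i)}=0$ for $i<j$ by $(\mathrm b_j)$, and so $r^{\mathrm T}p_{(j)}\le0$ by $(\mathrm a_j)$. Hence $p_{(j)}\in D_j$. By Lemma 3.3, $z_{(j)}$ exists uniquely, and $Q(Y_j,K_j;\cdot)$ is regular at $p_{(j)}$ relative to $D_j$. In its saddle form $\Gamma(\omega_{(j)})=\widehat Y_j\times T_j^\circ$, so its set $V$ is the nonempty polyhedron $V_j$.

Let $r$ be a recession direction of $V_j$. Substitute $v+\tau r$ in (6), divide by $\tau$, and let $\tau\to\infty$. As $\widehat Y_j$ is bounded, $(r,0)\in T_j^\circ\subset K_j^\circ$. Hence $r\in D_j^\circ$ and $r^{\mathrm T}P\le_{\mathrm{lex}}0$. Now $V_j$ is the sum of its recession cone and the convex hull of a finite subset. The $P$-maximal point of that subset is therefore $P$-maximal in $V_j$, so $v_{(j)}$ exists.

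The derived problem at $(p_{(j)},v_{(j)})$ is $Q(Y_{j+1},K_{j+1};\cdot)$, once the multiplier component $\xi$, which does not enter the Hessian, is dropped. Thus (11) gives $(\mathrm a_{j+1})$.

For $i<j$, the identity in $(\mathrm b_{j+1})$ follows from $(\mathrm b_j)$ by linearity. For $i=j$, let $y\in Y_{j+1}$ and $\omega\in K_{j+1}\subset T_j$. Then (7) gives $\omega_{(j)}^{\mathrm T}H(y)\omega\le v_{(j)}^{\mathrm T}d$, and (6) gives the reverse inequality.

Finally, let $i\le j$, so that $\pm\omega_{(i)}\in T_j$. The number $\omega_{(j)}^{\mathrm T}H(y)\omega_{(i)}$ is independent of $y\in\widehat Y_j$. This follows from $(\mathrm b_j)$ if $i<j$, and from the definition of $\widehat Y_j$ if $i=j$. By (6), this number equals $v^{\mathrm T}p_{(i)}$ whenever $(y,v)\in M_j$. Consequently,

$$
v^{\mathrm T}p_{(i)}=v_{(j)}^{\mathrm T}p_{(i)}=\omega_{(j)}^{\mathrm T}H(y)\omega_{(i)}\qquad(v\in V_j,\ y\in\widehat Y_j,\ i\le j). \tag{21}
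$$

Hence $\pm\omega_{(i)}\in K_{j+1}$, and the induction is complete.

By $(\mathrm a_j)$ and the full row rank of $P$, the cone $D_j^\circ$ contains no line, so $\operatorname{int}D_j\ne\emptyset$. Since $K_{j+1}\subset T_j$, the cone $D_{j+1}$ lies in the tangent cone to $D_j$ at $p_{(j)}$. Lemmas 3.4 and 3.5 therefore apply at every level. In particular,

$$
\tilde x'(p^0;d)=\zeta_1(d)\ \ (d\in\operatorname{int}D_1),\qquad\zeta_j'(p_{(j)};d)=\zeta_{j+1}(d)\ \ (d\in\operatorname{int}D_{j+1}). \tag{22}
$$

**Step 3: the last solution mapping is linear.** Let $\alpha\in\mathbb R^k$ and $\omega=(P\alpha,X\alpha)$. By $(\mathrm b_{k+1})$, $\pm\omega\in K_{k+1}$. Every feasible point of $Q(Y_{k+1},K_{k+1};P\alpha)$ thus has the form $\omega+\delta$ with $\delta=(0,z)\in K_{k+1}$.

Again by $(\mathrm b_{k+1})$, $\omega^{\mathrm T}H(y)\delta=0$ for all $y\in Y_{k+1}$. Positive definiteness now gives $\zeta_{k+1}(P\alpha)=X\alpha$. In particular, $P\alpha=0$ implies $X\alpha=0$. Hence $X=X_{\mathrm L}P$ for a unique matrix $X_{\mathrm L}$, and $\zeta_{k+1}(d)=X_{\mathrm L}d$ on $D_{k+1}=\mathbb R^{n_p}$.

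**Step 4: proof of (i).** For each vertex $v$ of $V_0$, let $D^v,\zeta^v,\Omega^v$ be the objects associated by Lemmas 3.3 and 3.5 with the derived problem of (1) at $(p^0,v)$. By (11), the sets $D^v$ are the normal cones of the polytope $V_0$ at its vertices. They have nonempty interiors and cover $\mathbb R^{n_p}$, so $\bigcup_v\Omega^v$ has full measure. Put

$$\mathcal J:=\operatorname{cl}\bigcup_v\{J\zeta^v(d):d\in\Omega^v\}.$$

By Lemma 3.5, $J\tilde x(p^0+t\,\cdot)\to J\zeta^v$ in measure on compact subsets of $\Omega^v$. Applying this on a small ball about $d\in\Omega^v$ shows that $J\zeta^v(d)\in\partial_{\mathrm{ess}}\tilde x(p^0)$.

Conversely, let $A$ have distance $2\varepsilon>0$ from $\mathcal J$. Compact subsets of the sets $\Omega^v$ exhaust the unit ball up to a null set. Hence the measure of $\{d:|d|<1,\ |J\tilde x(p^0+td)-A|<\varepsilon\}$ tends to zero, and $A\notin\partial_{\mathrm{ess}}\tilde x(p^0)$. Thus

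$$\partial_{\mathrm{ess}}\tilde x(p^0)=\mathcal J.$$

Let $\Omega_j\subset D_j$ be the set given by Lemma 3.5 for the derived problem $Q(Y_j,K_j;\cdot)$, and put $\mathcal J_j:=\operatorname{cl}\{J\zeta_j(d):d\in\Omega_j\}$. Since $v_{(0)}$ is a vertex of $V_0$, $\mathcal J_1\subset\mathcal J$.

For any closed ball in $\Omega_{j+1}$, Lemma 3.5 provides $t_n\downarrow0$ such that $J\zeta_j(p_{(j)}+t_nd)\to J\zeta_{j+1}(d)$ for almost every $d$ in the ball. Since $D_j\setminus\Omega_j$ is null, for almost every such $d$ the points $p_{(j)}+t_nd$ lie in $\Omega_j$ for all large $n$. Continuity of $J\zeta_{j+1}$ on $\Omega_{j+1}$ gives $\mathcal J_{j+1}\subset\mathcal J_j$. By Step 3,

$$\{X_{\mathrm L}\}=\mathcal J_{k+1}\subset\dots\subset\mathcal J_1\subset\partial_{\mathrm{ess}}\tilde x(p^0).$$

For the density assertion, take $d\in\Omega^v\setminus\{0\}$ and a nonsingular $P$ with $p_{(1)}=d$. Since $d\in\operatorname{int}D^v$, it follows that $v_{(0)}=v$ and $\zeta_1=\zeta^v$. By (22), $\zeta_2$ agrees on $\operatorname{int}D_2$ with the linear mapping $J\zeta^v(d)$. Hence $\mathcal J_2=\{J\zeta^v(d)\}$ and $X_{\mathrm L}(P)=J\zeta^v(d)$. These matrices are dense in $\mathcal J$.

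**Step 5: proof of (ii).** Suppose the mappings $\tilde x^{(j)}$ of (3) exist. By (22), $\tilde x^{(0)}=\zeta_1$ on $\operatorname{int}D_1$. Assume that $\tilde x^{(j-1)}=\zeta_j$ on $\operatorname{int}D_j$, and let $d\in\operatorname{int}D_{j+1}$. For small $t>0$,

$$\tilde x^{(j-1)}(p_{(j)}+td)=\zeta_j(p_{(j)}+td).$$

As $t\downarrow0$, the right side tends to $z_{(j)}$. The left side tends to $\tilde x^{(j-1)}(p_{(j)})$, because $\tilde x^{(j)}(d)$ exists. Thus $\tilde x^{(j-1)}(p_{(j)})=z_{(j)}$, and (22) gives $\tilde x^{(j)}(d)=\zeta_{j+1}(d)$. By induction, $\tilde x'(p^0;P)=X$ and $\tilde x^{(k)}(d)=X_{\mathrm L}d$ for all $d$.

Now let $\tilde x$ be Lipschitz continuous near $p^0$. Its difference quotients at $p^0$ are uniformly Lipschitz in $d$, and by Lemma 3.4 they converge on the dense set $\bigcup_v\operatorname{int}D^v$. They therefore converge everywhere. The limit $\tilde x^{(0)}$ is Lipschitz continuous and equals $\zeta^v$ on each $D^v$, so it is semialgebraic.

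By (F4), a Lipschitz semialgebraic mapping has a directional derivative at every point, and this is again Lipschitz and semialgebraic in the direction. All the mappings (3) thus exist for every directions matrix, and (ii) follows.

**Step 6: proof of (iii).** Fix $y\in Y_1$, and run (6)–(7) starting from $(\{y\},K_1)$. If $Y_1$ is a singleton, nothing has changed.

Otherwise, suppose CRCQ holds. The induction in Step 2 still applies to the modified sequence, and so does the second identity in (22). For $d\in D_1$, the multiplier $y$ maximizes $\nabla_pL(w^0,\cdot)^{\mathrm T}d$ over $M$, by (11). The first identity in (22) therefore follows from (20) and Theorem 1.1. As $\tilde x$ is locally Lipschitz continuous, Step 5 shows that both sequences produce $\tilde x'(p^0;P)$.

It remains to identify the modified sequence with the QP sequence. By (20), $K_1$ is the cone defined by the constraints of $QP_{(1)}$. Suppose the same holds for $K_j$ and $QP_{(j)}$. Then $T_j^\circ$ consists of the vectors $(Jc)^{\mathrm T}u$, where $u$ satisfies the sign and complementarity conditions of $QP_{(j)}(p_{(j)})$ at $z_{(j)}$. By (6), $v\in V_j$ exactly when

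$$(v,0)=H(y)\omega_{(j)}+(Jc)^{\mathrm T}u$$

for some multiplier $u$ of this QP. Hence admissible multipliers $u_{(j)}$ exist, and they are those corresponding to $v=v_{(j)}$.

Equation (7) now reads $K_{j+1}=\{\omega\in T_j:u_{(j)}^{\mathrm T}Jc\,\omega\ge0\}$. Each term $u_{(j),i}\,Jc_i\,\omega$ is nonpositive on $T_j$, so this condition holds exactly when all the terms vanish. That is the update (8). $\square$

The QP multipliers give dual sensitivities if the constraints that remain active through the whole sequence are independent.

**Corollary 3.6.** *In the setting of Theorem 3.1, let $\mathcal A^*:=\{i\in\mathcal A:J_pg_i\,P+J_xg_i\,X=0\}$. Suppose that the $x$-gradients of the $g_i$, $i\in\mathcal A^*$, and of the $h_i$ are linearly independent at $w^0$. Then $Y_1$ is a singleton $\{y\}$, and $U:=[u_{(1)}\ \cdots\ u_{(k)}]=U_{\mathrm L}P$ for a unique matrix $U_{\mathrm L}$.*

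*For each sufficiently small $s>0$ and each $d$ in a neighborhood of $\sum_js^{j-1}p_{(j)}$, the multiplier of (1) at $\tilde x(p^0+td)$ is unique for small $t>0$ and equals*

$$y+t\,U_{\mathrm L}d+o(t).$$

*Under LICQ, $U$ is the LD-derivative of the dual solution in the directions $P$.*

*Proof.* Let $c_*$ collect the constraints named in the hypothesis. By (20) and $\omega_{(j)}\in\operatorname{span}K_1$, every element of $Y_1$ is supported on these constraints. Independence gives $Y_1=\{y\}$, so Theorem 3.1(iii) applies.

Rule (8) has three consequences:

- each $u_{(j)}$ is supported on the constraints in $c_*$;
- for $i\in\mathcal A\setminus\mathcal A^*$, the first nonzero entry of $J_pg_i\,P+J_xg_i\,X$ is negative;
- for $i\in\mathcal A^0_{(0)}$, row $i$ of $U$ is zero or has a positive first nonzero entry.

Stationarity in the QPs reads

$$
H_{xx}(y)X+H_{xp}(y)P+(J_xc)^{\mathrm T}U=0. \tag{23}
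$$

Together with independence and $X=X_{\mathrm L}P$, this gives $U=U_{\mathrm L}P$.

For $d$ as stated, these facts show that $(X_{\mathrm L}d,U_{\mathrm L}d)$ is a KKT pair of $QP_{(1)}(d)$ at which the constraints in $\mathcal A\setminus\mathcal A^*$ are slack. Thus $d\in\operatorname{int}D_1$ and $\tilde x'(p^0;d)=X_{\mathrm L}d$. For small $t>0$, only constraints in $c_*$ can then be active at $w=(p^0+td,\tilde x(p^0+td))$.

The multiplier there is consequently unique, and its components on $c_*$ are $-(J_xc_*(w)^{\mathrm T})^\dagger\nabla_xf(w)$. This is a $C^1$ function of $w$ that agrees with $y$ at $w^0$. Differentiating the stationarity condition at $t=0$ and comparing with (23) gives the expansion.

Under LICQ, the same formula with all active constraints expresses the dual solution as a $C^1$ function of $(p,\tilde x(p))$ near $p^0$. By the chain rule, its LD-derivative solves (23) and is supported on the active constraints. It therefore equals $U$. $\square$

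Theorem 3.1 and Corollary 3.6 together contain [11, Theorem 3.1]. The procedure of Theorem 3.1(iii) is summarized below. By (21), the first $j$ objectives can be omitted when $u_{(j)}$ is selected.

**Algorithm 1.** B-subdifferential element of the primal solution.

*Require:* MFCQ and GSSOSC; CRCQ or a singleton $Y_1$; a nonsingular $P\in\mathbb R^{n_p\times n_p}$.

1. Choose $y\in M$ that lexicographically maximizes $y^{\mathrm T}J_pc\,P$, and form $\mathcal A^0_{(0)}$ and $\mathcal A^+_{(0)}$.
2. For $j=1,\dots,n_p$:
   - solve $QP_{(j)}(p_{(j)})$ for $z_{(j)}$;
   - choose a multiplier $u_{(j)}$ of this QP that lexicographically maximizes $u^{\mathrm T}J_pc\,[p_{(j+1)}\ \cdots\ p_{(n_p)}]$;
   - update the index sets by (8).
3. Return $X_{\mathrm L}=[z_{(1)}\ \cdots\ z_{(n_p)}]\,P^{-1}$.

The algorithm solves $n_p$ QPs and at most $n_p(n_p+1)/2$ LPs. The QPs share one Hessian, and each is strictly convex after its equality constraints are eliminated.

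**Example 3.7.** The counterexample of [11, Remark 3.5] is

$$\min_x\ \tfrac12|x-p|^2+x_1+x_2\quad\text{s.t.}\quad-x_1\le0,\quad-x_2\le0,\quad-x_1-x_2+p_1+p_2\le0,$$

with $w^0=0$, $M=\{(s,s,1-s):0\le s\le1\}$ and $p_{(1)}=(1,-1)$. Every multiplier is optimal for this direction, and the choice $(1,1,0)$ considered in [11] leads to an unbounded LP for the next direction $p_{(2)}=(1,1)$.

Algorithm 1 takes $p_{(2)}$ into account from the start and selects $y=(0,0,1)$. The first QP has solution $z_{(1)}=(0,0)$ and the unbounded multiplier set $\{(s,2+s,-1-s):s\ge0\}$. Maximizing $2u_3$ gives $u_{(1)}=(0,2,-1)$, so $\mathcal A^0_{(1)}=\{1\}$ and $\mathcal A^+_{(1)}=\{2,3\}$. The second QP gives $z_{(2)}=(2,0)$, and

$$X_{\mathrm L}=\begin{bmatrix}0&2\\0&0\end{bmatrix}\begin{bmatrix}1&1\\-1&1\end{bmatrix}^{-1}=\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$

Indeed, $\tilde x(p)=(p_1+p_2,0)$ for small $p$ with $p_2\le0\le p_1+p_2$.

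**Example 3.8.** In Example 1.2, take $P=I$. Then $Y_1=\{(0,1)\}$, so Algorithm 1 applies although CRCQ fails. The program $QP_{(1)}(d)$ minimizes $\frac12|z|^2+d_1z_2$ subject to $z_1\le0$ and $z_1+d_2=0$. The algorithm gives $z_{(1)}=(0,-1)$, $u_{(1)}=0$ and $z_{(2)}=(-1,0)$, so

$$X_{\mathrm L}=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}=\lim_{\tau\downarrow0}J\tilde x(0,\tau).$$

A B-subdifferential element is obtained even though the LD-derivative does not exist.

**Example 3.9.** The inner maximum in (4) cannot be dropped in general. Let $\bar x=(x_1,x_2,x_3)$ and $q(\bar x)=x_1^2+x_2^2-x_3^2$, and consider

$$\min_{x\in\mathbb R^4}\ \tfrac12|\bar x-p|^2+x_4\quad\text{s.t.}\quad\tfrac14q(\bar x)-x_4\le0,\qquad-\tfrac14q(\bar x)-x_4\le0$$

at $w^0=0$. MFCQ and GSSOSC hold. The solution is locally Lipschitz continuous, because its first three components minimize the strongly convex function $\frac12|\bar x|^2+\frac14|q(\bar x)|-p^{\mathrm T}\bar x$.

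Here $Y_1=M$ is a segment, and the first minimax program minimizes $\frac12|\bar z-d|^2+\frac14|q(\bar z)|$ subject to $z_4=0$. Put $p_{(1)}=(\cos\alpha,\sin\alpha,1)$ and $\nu=(\cos\alpha,\sin\alpha,-1)$. Then $z_{(1)}=(p_{(1)},0)$, $Y_2=\{(\frac12,\frac12)\}$ and $K_2=\{(d,z):z_4=0,\ \nu^{\mathrm T}\bar z=0\}$. Therefore

$$X_{\mathrm L}=\begin{bmatrix}I-\frac12\nu\nu^{\mathrm T}\\0\end{bmatrix}.$$

Varying $\alpha$ gives infinitely many B-subdifferential elements, so $\tilde x$ is not $PC^1$. Each of these matrices has rank two, whereas the QP sequence returns a matrix of rank three for every fixed $y\in M$.

**Remark 3.10.** Dual sensitivities require a hypothesis beyond MFCQ, GSSOSC and CRCQ. All three hold at $w^0=0$ for

$$\min_x\ -x\quad\text{s.t.}\quad x-p\le0,\qquad x-p-p^5\sin(1/p)\le0,$$

where the last term is defined as $0$ at $p=0$. For $p>0$, the multiplier is $(1,0)$ where $\sin(1/p)>0$ and $(0,1)$ where $\sin(1/p)<0$. No selection of multipliers has a limit as $p\downarrow0$.

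## 4. Conclusions

Under MFCQ and GSSOSC, the first and second derivatives of an NLP at the reference point determine B-subdifferential elements of its primal solution through finitely many convex subproblems. When the solution is locally Lipschitz continuous, these elements are its L-derivatives. Under CRCQ, or when the active gradients with respect to $(p,x)$ are independent, only LPs and QPs are required. The loss of MFCQ observed in [11] does no harm once the multipliers are chosen lexicographically, because that choice keeps each later subproblem feasible and each later LP bounded.

Two questions remain. In the general minimax sequence, the descriptions of $Y_j$ and $K_j$ can grow with $j$, and no polynomial bound on their size is proved here. In addition, Lemma 3.5 relies on convexity of a value function, so an extension to variational inequalities without constant rank would need a different argument.
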